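\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\def\vx{{\bm{x}}} \def\vy{{\bm{y}}} \def\vz{{\bm{z}}} \def\vn{{\bm{n}}}
\def\va{{\bm{a}}} \def\vv{{\bm{v}}} \def\vG{{\bm{G}}} \def\vS{{\bm{S}}}
\def\vY{{\bm{Y}}} \def\vzero{{\bm{0}}} \def\vmu{{\bm{\mu}}}
\def\vdelta{{\bm{\delta}}} \def\vtheta{{\bm{\theta}}}
\def\E{\mathbb{E}} \def\TE{\mathrm{TE}}

\begin{document}
\begin{frontmatter}

\title{Additive Noise Attains the Minimax Rate of Adversarial Transferability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversarial example is transferable if it fools models that were not used to build it. Kim, Park and Lee showed that averaging the loss over additive noise does not increase its pointwise mean squared error, provided that the distribution of models is shift invariant. For Gaussian or uniform noise, this assumption makes all perturbations equally transferable. We assume only that the loss has bounded variance across models and a smooth mean, and we bound the transferability of the generated example itself. We determine the minimax transferability error up to absolute constants, for every dimension, number of source models and $\ell_p$ budget with $2\le p\le\infty$, and prove that additive noise attains it. Without the noise, the same maximization has no nontrivial guarantee. Moreover, every attack that uses an ensemble only through its average loss has a strictly slower rate.
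\end{abstract}

\end{frontmatter}

Let $\vx\in\mathbb{R}^d$ be an input with label $\vy$, and let $\mathcal{L}$ be a loss function. An adversarial attack \cite{szegedy,goodfellow} on a source model $h$ solves
\begin{equation}\label{eq:plain}
\max_{\|\vdelta\|_p\le\epsilon}\hat f(\vx+\vdelta),\qquad \hat f(\vz):=\mathcal{L}(h(\vz),\vy).
\end{equation}
When source and target models are drawn from an unknown distribution $\mathcal{H}$, the true objective is $f(\vz):=\E_{h\sim\mathcal{H}}[\hat f(\vz)]$. Following Yao et al.\ \cite{yao}, we judge a perturbation by its transferability error,
\begin{equation*}
\TE(\vdelta):=\max_{\|\vdelta'\|_p\le\epsilon}f(\vx+\vdelta')-f(\vx+\vdelta).
\end{equation*}
Averaging over additive noise is an established way to improve transfer in practice \cite{wu}. For a convex combination $\bar f(\vz)=\sum_m\alpha_m\hat f(\vz+\vn_m)$ of noisy losses, Kim, Park and Lee \cite{kim} proved that, at each fixed $\vdelta$,
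\begin{equation}\label{eq:kim}
\E\big[(\bar f(\vx+\vdelta)-f(\vx+\vdelta))^2\big]\le\E\big[(\hat f(\vx+\vdelta)-f(\vx+\vdelta))^2\big].
\end{equation}
This does not bound $\TE$, because the maximizer depends on $h$. In addition, their proof uses that $h(\cdot+\vn)$ has the same distribution as $h$ for every value $\vn$ of the noise. This gives $f(\cdot+\vn)=f$. For Gaussian or uniform noise, $f$ is then constant and $\TE$ is identically zero.

Later work showed that noise smooths the gradient of the source model \cite{yun}, and gave a bias--variance account of random resizing \cite{jiang}. The results closest to ours concern ensembles. Yao et al.\ \cite{yao} bound $\TE$ through a Rademacher complexity, which they control by the weight norms of the networks. Zheng et al.\ \cite{zheng} bound the risk on target models through sharpness and model discrepancy. To our knowledge, neither the optimal error nor an attack attaining it has been identified.

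We assume that, for some $s,\beta>0$, $\gamma\in[1,2]$ and $p\in[2,\infty]$, and for all $\vz,\vz',\vv\in\mathbb{R}^d$,
\begin{gather}
\E_{h\sim\mathcal{H}}\big[(\hat f(\vz)-f(\vz))^2\big]\le s^2,\tag{A1}\label{A1}\\
\begin{cases}
|f(\vz)-f(\vz')|\le\beta\|\vz-\vz'\|_p&\text{if }\gamma=1,\\
|\langle\nabla f(\vz)-\nabla f(\vz'),\vv\rangle|\le\beta\|\vz-\vz'\|_p^{\gamma-1}\|\vv\|_p&\text{if }\gamma>1.
\end{cases}\tag{A2}\label{A2}
\end{gather}
We call such an $\mathcal{H}$ admissible. Condition \eqref{A1} bounds the right side of \eqref{eq:kim}, and \eqref{A2} concerns only the mean over models. The setting of \cite{kim} with Gaussian or uniform noise is a special case, in which the mean and the variance are constant. We ask nothing further of individual models, except that the loss be jointly measurable in $(h,\vz)$. In particular, $\mathcal{L}$ may be the $0$--$1$ loss, in which case $f$ is the success rate of the attack and \eqref{A1} holds with $s=1/2$.

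We allow $N\ge1$ independent source models from $\mathcal{H}$. An \emph{attack} is any measurable, possibly randomized, rule that has full access to these models, knows $s,\beta,\gamma$, and returns a feasible perturbation. Our attacks form $k$ disjoint groups of $\lfloor N/k\rfloor$ models, average the loss within each group, and use the objective
\begin{equation}\label{eq:noise}
\begin{aligned}
\tilde f(\vz)&:=\text{the $l$-th largest of the $k$ group averages at }\vz,\\
\bar f(\vz)&:=\E_{\vn\sim\mathcal{N}}\big[\tilde f(\vz+\vn)\big].
\end{aligned}
\end{equation}
For $N=1$ we have $\tilde f=\hat f$, and $\bar f$ is the objective proposed in \cite{kim}.

To state the result, put $u=s/(\beta\epsilon^\gamma)$, $D=d/N$ and $w=u\sqrt D$. Define $\rho\in(0,1)$ and $\Psi$ by
\begin{equation}\label{eq:rho}
\rho^{2\gamma}=u^2(\rho^{-D}-1),\qquad \Psi:=\rho^\gamma\max\{1,w\}^{1-1/\gamma}.
\end{equation}
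There is exactly one root, since the left side increases from $0$ to $1$ while the right side decreases from $\infty$ to $0$. We prove the following for all values of the parameters. The first claim holds for any loss, and the other three for the binary cross-entropy loss.
\begin{enumerate}
\item[(i)] \emph{There are $\mathcal{N}$, $k$ and $l$ such that every admissible $\mathcal{H}$ satisfies
\[\E[\TE(\bar\vdelta)]\le42\,\beta\epsilon^\gamma\Psi.\]
Here $\bar\vdelta$ maximizes $\bar f(\vx+\vdelta)$ if $\rho\le1/2$, and $\langle\nabla\bar f(\vx),\vdelta\rangle$ if $\rho>1/2$.}
\item[(ii)] \emph{Every attack has $\E[\TE]\ge\beta\epsilon^\gamma\Psi/2600$ for some admissible $\mathcal{H}$.}
\item[(iii)] \emph{If $\tilde f$ is maximized without noise, as in \eqref{eq:plain}, then for any $k$ and $l$ the supremum of $\E[\TE]$ over admissible $\mathcal{H}$ is infinite when $\gamma>1$. When $\gamma=1$ it equals the trivial bound $2\beta\epsilon$.}
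\item[(iv)] \emph{Every attack that sees only the average of the $N$ loss functions has $\E[\TE]\ge\beta\epsilon^\gamma\rho_1^\gamma/9000$ for some admissible $\mathcal{H}$, where $\rho_1\in(0,1)$ solves $\rho_1^{2\gamma}=(u^2/N)(\rho_1^{-d}-1)$.}
\end{enumerate}

We begin by making \eqref{eq:kim} uniform in $\vdelta$. The tool is a change of measure of the kind used in PAC-Bayesian analysis \cite{alquier}. Let $K$ be a set of perturbations. Suppose that $Q$ is a probability measure and $J$ is a number such that the law of $\vx+\vdelta+\vn$ is at most $JQ$ for every $\vdelta\in K$. For a random function $W\ge0$ and $c\ge1$, Jensen's inequality gives $(\E_\vn[W(\vx+\vdelta+\vn)])^c\le J\int W^c\,dQ$. The right side does not involve $\vdelta$, so
\begin{equation}\label{eq:change}
\E\Big[\sup_{\vdelta\in K}\big(\E_\vn[W(\vx+\vdelta+\vn)]\big)^c\Big]\le J\int\E[W(\vz)^c]\,Q(d\vz).
\end{equation}
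Taking $N=1$, $W=|\hat f-f|$ and $c=2$, we obtain
\begin{equation*}
\E\Big[\sup_{\vz\in\vx+K}(\bar f(\vz)-f(\vz))^2\Big]^{1/2}\le s\sqrt J+\sup_{\vz\in\vx+K}\big|\E_\vn[f(\vz+\vn)]-f(\vz)\big|.
\end{equation*}
This contains \eqref{eq:kim}. Indeed, let $K=\{\vdelta\}$, let $\mathcal{N}$ put mass $\alpha_m$ on $\vn_m$, and let $Q$ be the law of $\vx+\vdelta+\vn$, so that $J=1$. Under shift invariance the last term vanishes, and the variance on the support of $Q$ equals the right side of \eqref{eq:kim}.

From now on we write inputs as $\vx+\epsilon d^{-1/p}\vz$ and divide the loss by $\beta\epsilon^\gamma$. The benign input becomes $\vzero$, and the feasible set becomes the unit ball $B$ of the norm $\|\vz\|:=d^{-1/p}\|\vz\|_p$. Conditions \eqref{A1} and \eqref{A2} hold in this norm with $s=u$ and $\beta=1$. We also use the inner product $(\vz,\vz'):=\langle\vz,\vz'\rangle/d$ and its norm $|\vz|$. Since $p\ge2$,
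\begin{equation}\label{eq:norms}
|\vz|\le\|\vz\|\le\|\vz\|_\infty.
\end{equation}
For $\gamma>1$, integrating \eqref{A2} along a segment gives
\begin{equation}\label{eq:taylor}
|f(\vz+\vv)-f(\vz)-\langle\nabla f(\vz),\vv\rangle|\le\|\vv\|^\gamma.
\end{equation}
By \eqref{A1}, the error $\tilde\varepsilon:=\tilde f-f$ is almost surely locally square integrable. Hence $\bar f$ is continuous for the noise distributions used below, and its maximizer can be chosen measurably. We write $\vdelta^*$ for a maximizer of $f$ on $B$.

We first prove (i) when $\rho\le1/2$. Let $\mathcal{N}$ be uniform on $rB$ with $r=2\rho$, and let $Q$ be uniform on $(1+r)B$. The ratio of the two volumes is $(1+1/r)^d\le\rho^{-d}$, so \eqref{eq:change} holds with $K=B$ and $J=\rho^{-d}$. We also have $|\E_\vn[f(\vz+\vn)]-f(\vz)|\le r^\gamma$. This follows from \eqref{A2} if $\gamma=1$, and from \eqref{eq:taylor} and $\E[\vn]=\vzero$ otherwise. Since $\bar f(\bar\vdelta)\ge\bar f(\vdelta^*)$,
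\begin{equation}\label{eq:split}
\TE(\bar\vdelta)\le2r^\gamma+\sup_{\vdelta\in B}\E_\vn[\tilde\varepsilon_+(\vdelta+\vn)]+\E_\vn[\tilde\varepsilon_-(\vdelta^*+\vn)],
\end{equation}
where $\tilde\varepsilon_\pm$ are the positive and negative parts. Thus overestimation must be controlled everywhere, but underestimation only near one fixed point. For this reason we allow $\tilde f$ to lie below the classical median of means \cite{nemirovsky}.

Fix $\vz$ and let $\varepsilon_1,\dots,\varepsilon_k$ be the errors of the group averages at $\vz$. They are independent, and $\E[\varepsilon_i^2]\le\sigma^2:=u^2/\lfloor N/k\rfloor$. At least $l$ of them are $\ge\tilde\varepsilon$, and at least $k-l+1$ of them are $\le\tilde\varepsilon$. Therefore, for $k/2\le l\le k$,
\begin{gather*}
\E[\tilde\varepsilon_+^{\,2l}]\le\sum_{\substack{I\subset\{1,\dots,k\}\\ \#I=l}}\prod_{i\in I}\E[\varepsilon_i^2]\le2^k\sigma^{2l}\le(2\sigma)^{2l},\\
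\E[\tilde\varepsilon_-^{\,2}]\le\frac{1}{k-l+1}\sum_{i=1}^k\E[\varepsilon_i^2]\le\frac{k\sigma^2}{k-l+1}.
\end{gather*}
We take expectations in \eqref{eq:split}, and use Jensen's inequality together with \eqref{eq:change} for $W=\tilde\varepsilon_+$ and $c=2l$. This gives
\begin{equation*}
\E[\TE(\bar\vdelta)]\le8\rho^\gamma+T,\qquad T:=\sigma\Big(2J^{1/(2l)}+\sqrt{\tfrac{k}{k-l+1}}\Big).
\end{equation*}
Put $\lambda=D\log(1/\rho)$, so that $J=e^{N\lambda}$ and, by \eqref{eq:rho}, $\rho^\gamma=u\sqrt{e^\lambda-1}$.

If $\lambda\le1$, we choose $k=\lceil N\lambda\rceil\le N$ and $l=\lceil k/2\rceil$. Since $N\lambda\ge\log2$, we have $k\le2N\lambda$, and so $\sigma^2\le2ku^2/N\le4\lambda u^2$. Also $J^{1/(2l)}\le e$ and $k-l+1\ge k/2$. Hence
\[T\le2(2e+\sqrt2)\,u\sqrt\lambda\le14\rho^\gamma.\]
If $\lambda>1$, we choose $k=N$ and $l=\lceil N\lambda/(1+\lambda)\rceil\in[N/2,N]$. Then $\sigma=u$, $J^{1/(2l)}\le e^{(1+\lambda)/2}$ and $k/(k-l+1)\le1+\lambda\le e^\lambda$. As $e^\lambda\le2(e^\lambda-1)$,
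\[T\le(2\sqrt e+1)\,u\,e^{\lambda/2}\le7\rho^\gamma.\]
In both cases $\E[\TE(\bar\vdelta)]\le22\rho^\gamma\le22\Psi$.

Next, we prove (i) when $\rho>1/2$. Here we take $k=l=1$, so that $\tilde f$ is the ensemble average, and $r=w^{1/\gamma}$. Let the coordinates of $\vn$ be independent with density $q(\tau)=r^{-1}\cos^2(\pi\tau/(2r))$ on $[-r,r]$. This is the density of least Fisher information on the interval \cite{bickel}, and it is continuously differentiable on $\mathbb{R}$. The scores
\[S_i:=-q'(n_i)/q(n_i)=(\pi/r)\tan(\pi n_i/(2r))\]
are independent, with mean $0$ and variance $\pi^2/r^2$. Differentiating the density under the integral, as is usual in randomized smoothing \cite{nesterov}, we get
\begin{equation*}
\vG:=\nabla\bar f(\vzero)=\E_\vn[\tilde f(\vn)\vS].
\end{equation*}
The attack maximizes $\langle\vG,\vdelta\rangle$ over $B$. For $p=\infty$ this is the fast gradient sign method \cite{goodfellow} applied to $\bar f$. If $\gamma=1$, every perturbation has $\TE\le2\le4\Psi$, so we may assume $\gamma>1$. Then $\vG=\E_\vn[\nabla f(\vn)]+\E_\vn[\tilde\varepsilon(\vn)\vS]$.

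By \eqref{eq:norms}, we have $\|\vn\|\le r$, and $\E_\vn[\langle\vS,\vdelta\rangle^2]=\pi^2d|\vdelta|^2/r^2\le\pi^2d/r^2$ for $\vdelta\in B$. Write $\|\vv\|_*=\sup_{\vdelta\in B}\langle\vv,\vdelta\rangle$. Condition \eqref{A2} and the Cauchy--Schwarz inequality yield
\begin{equation*}
\|\vG-\nabla f(\vzero)\|_*\le r^{\gamma-1}+\frac{\pi\sqrt d}{r}\,\E_\vn[\tilde\varepsilon(\vn)^2]^{1/2}.
\end{equation*}
Since $\E[\tilde\varepsilon(\vz)^2]\le u^2/N$, the right side has expectation at most $r^{\gamma-1}+\pi w/r=(1+\pi)w^{1-1/\gamma}$. By \eqref{eq:taylor} and $\langle\vG,\vdelta^*-\bar\vdelta\rangle\le0$,
\begin{equation}\label{eq:onestep}
\TE(\bar\vdelta)\le2+\langle\nabla f(\vzero),\vdelta^*-\bar\vdelta\rangle\le2+2\|\vG-\nabla f(\vzero)\|_*.
\end{equation}
Thus $\E[\TE(\bar\vdelta)]\le(4+2\pi)\max\{1,w\}^{1-1/\gamma}\le42\Psi$, because $\rho^\gamma\ge1/4$. This proves (i).

This second attack can also be run with $M$ sampled noises. Let $\vG_M$ be the average of $(\tilde f(\vn)-\tilde f(\vzero))\vS$ over the samples, which is unbiased for $\vG$. For fixed $\vn$, the $L^2$ norm of $\tilde f(\vn)-\tilde f(\vzero)$ is at most $r\|\nabla f(\vzero)\|_*+r^\gamma+2u/\sqrt N$. Using $u/\sqrt N\le r^\gamma$, $\E\|\vS\|_2^2=\pi^2d/r^2$ and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_2$, we find
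\[\E\|\vG_M-\vG\|_*\le\frac{\pi d}{\sqrt M}\big(\|\nabla f(\vzero)\|_*+3w^{1-1/\gamma}\big).\]
By \eqref{eq:onestep}, using $\vG_M$ in place of $\vG$ adds at most twice this amount to the bound.

Now we turn to the lower bounds. They use the standard bump and hypercube constructions of nonparametric statistics \cite{tsybakov}, together with two-point laws like those in lower bounds for heavy-tailed mean estimation \cite{devroye}. It is enough to construct random loss functions. Each construction involves finitely many bounded functions, so adding a common constant makes them positive without changing $\TE$. A positive function $\hat f$ is the cross-entropy loss of $h=(e^{-\hat f},1-e^{-\hat f})$ at $\vy=(1,0)$, and this $h$ reveals nothing beyond $\hat f$.

We will check \eqref{A2} as follows. Let $g'$ denote the gradient of a function $g$ for the inner product $(\cdot,\cdot)$. Suppose that $|g'|\le C/2$ and that $g'$ is $C$-Lipschitz for $|\cdot|$. Then
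\[|g'(\vz)-g'(\vz')|\le C\min\{1,|\vz-\vz'|\}\le C|\vz-\vz'|^{\gamma-1}.\]
By \eqref{eq:norms}, the function $r^\gamma g((\cdot-\va)/r)/C$ then satisfies \eqref{A2} for all $r>0$ and $\va$. We apply this to
\[\psi(\vz):=(1-|\vz|^2)_+^2,\qquad g_\vtheta(\vz):=(\vtheta,\vz)\psi(\vz),\quad\vtheta\in\{-1,1\}^d.\]
The gradient $\psi'(\vz)=-4(1-|\vz|^2)_+\vz$ is continuous and has norm at most $2$. For $|\vz|<1$, the eigenvalues of the Hessian are among $4|\vz|^2-4$ and $12|\vz|^2-4$. So $C=8$ works for $\psi$. By the product rule, $|g_\vtheta'|\le3$, and $C=2+2+8=12$ works for $g_\vtheta$.

To prove (ii), set $r=\rho/10$ and $t=\rho^\gamma/800\le r^\gamma/8$. Choose a maximal set $\va_1,\dots,\va_L$ in $[-1,1]^d\subset B$ with $|\va_i-\va_j|\ge2r$ for $i\ne j$. The balls $\{|\vz-\va_i|\le2r\}$ cover the cube. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$, so each of them has volume at most $(2r\sqrt{2\pi e})^d\le\rho^d$. Hence
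\begin{equation}\label{eq:packing}
L\ge(2/\rho)^d\ge\rho^{-d}+1.
\end{equation}
The bumps $\psi_i:=\psi((\cdot-\va_i)/r)$ are nonzero on disjoint sets. Consider the random variable
\begin{equation}\label{eq:twopoint}
X=\begin{cases}t&\text{with probability }\kappa:=u^2/(u^2+t^2),\\-u^2/t&\text{otherwise,}\end{cases}
\end{equation}
which has mean $0$ and variance $u^2$. Let $\mathcal{H}_j$ be the law of $\hat f=\sum_iX_i\psi_i$, where $X_j=t$ and the other $X_i$ are independent copies of $X$. It is admissible, with $f=t\psi_j$.

Draw $j$ uniformly, and let $A$ be the set of indices whose coefficient equals $t$ in all $N$ source models. As a function of $j$, the likelihood of the observed models is proportional to $\mathbf{1}\{j\in A\}$. So $j$ is uniform on $A$ given the models. By \eqref{eq:rho},
\[\kappa^N\ge(1+\rho^{2\gamma}/u^2)^{-N}=\rho^d,\]
and \eqref{eq:packing} gives $\Pr(\#A=1)=(1-\kappa^N)^{L-1}\le1/e$. At most one bump is nonzero at the output of the attack. When $\#A\ge2$, the output therefore misses $\psi_j$ with conditional probability at least $1/2$, and then $\TE=t$. Thus, for some $j$,
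\[\E[\TE]\ge\tfrac12(1-1/e)\,t\ge\rho^\gamma/2600.\]
This is (ii) for $w\le1$.

For $w>1$, set instead $r=(6w)^{1/\gamma}\ge\sqrt6$ and $b=r^{\gamma-1}/12$. Let $\mathcal{H}_\vtheta$ be the law of $\hat f(\vz)=b\,(\vY,\vz)\psi(\vz/r)$. Here the $Y_i$ are independent, equal to $4N\theta_i$ with probability $1/(4N)$ and to $0$ otherwise. The mean is $f_\vtheta=r^\gamma g_\vtheta(\cdot/r)/12$, which satisfies \eqref{A2}. The variance vanishes for $|\vz|\ge r$, and elsewhere it is at most
\[4Nb^2r^2/d=r^{2\gamma}/(36D)=u^2.\]
So $\mathcal{H}_\vtheta$ is admissible. Moreover $\vtheta\in B$ and $f_\vtheta(\vtheta)=b(1-r^{-2})^2\ge25b/36$.

Draw $\vtheta$ uniformly, and let $\vmu$ be its conditional mean given the $N$ copies of $\vY$. Then $\mu_i=0$ unless some copy has $Y_i\neq0$, which happens with probability at most $1/4$. Hence $\E[|\vmu|^2]\le1/4$. The output $\vdelta$ of any attack has $|\vdelta|\le1$, so
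\[\E[f_\vtheta(\vdelta)]=b\,\E[(\vmu,\vdelta)\psi(\vdelta/r)]\le b\,\E[|\vmu|]\le b/2.\]
Thus $\E[\TE]\ge7b/36\ge w^{1-1/\gamma}/62\ge\Psi/62$ for some $\vtheta$. This completes (ii).

To prove (iii), take any bounded $f$ satisfying \eqref{A2}, and put $\Delta=\max_Bf-\min_Bf$. For $\eta>0$, let $U\subset B$ be a nonempty open set on which $f<\min_Bf+\eta$. Place $L$ small bumps $\psi_i$, with centers $\va_i$ and disjoint supports, inside $U$. Let $\hat f=f+\sum_iX_i\psi_i$, where all the $X_i$ are independent copies of \eqref{eq:twopoint} with some $t>\Delta$. This law is admissible and has mean $f$.

With probability $1-(1-\kappa^N)^L$, some index $i$ has $X_i=t$ in every source model. On this event $\tilde f(\va_i)=f(\va_i)+t>\max_Bf$, whereas $\tilde f=f$ outside $U$. Every maximizer of $\tilde f$ then lies in $U$ and has $\TE\ge\Delta-\eta$. Letting $L\to\infty$ and $\eta\to0$ shows that the worst-case error is at least $\Delta$. If $\gamma>1$, the functions $f_\vtheta$ have $\Delta\to\infty$ as $r\to\infty$. If $\gamma=1$, the function $f(\vz)=\min\{\|\vz-\vtheta\|,2\}$ has $\Delta=2$, the largest value that \eqref{A2} permits. This proves (iii).

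To prove (iv), repeat the construction leading to \eqref{eq:packing} with $\rho_1$ in place of $\rho$, so that $t=\rho_1^\gamma/800$. Given $j$, let $\hat f=t\psi_j+Nt\xi\psi_I$. Here $I$ is uniform on the indices other than $j$. Independently, $\xi$ equals $1$ and $-1$ with probability $1/(2N)$ each, and $0$ otherwise. The mean is $t\psi_j$, and the variance is at most $Nt^2/(L-1)\le N\rho_1^{2\gamma+d}\le u^2$, so this law is admissible.

Draw $j$ uniformly. With probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$, one source model has $\xi=1$ and all the others have $\xi=0$. On this event the average loss is $t(\psi_j+\psi_I)$, where $I$ is the index drawn by that model and the pair $(j,I)$ is exchangeable. An attack that sees only this function misses $\psi_j$ with conditional probability at least $1/2$. Hence $\E[\TE]\ge t/(4e)\ge\rho_1^\gamma/9000$ for some $j$, which is (iv).

Returning to the original units, (i) and (ii) together give
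\begin{equation}\label{eq:final}
\frac{\beta\epsilon^\gamma\Psi}{2600}\le\inf_{\text{attacks}}\ \sup_{\mathcal{H}\text{ admissible}}\E[\TE]\le42\,\beta\epsilon^\gamma\Psi.
\end{equation}
The rate depends on $d$ and $N$ only through $d/N$, so using $N$ source models has the same effect as dividing the dimension by $N$. It takes a simple form in three regimes. If $w\ge1$, then $\rho^{2\gamma}\ge w^2\log(1/\rho)$ forces $\rho\ge1/2$. For $\gamma=2$, the optimal error is then of order $\epsilon\sqrt{\beta s}\,(d/N)^{1/4}$. If $s\to0$ with the other parameters fixed, then $\rho^{2\gamma+D}=u^2(1-\rho^D)$ gives $\Psi\sim u^{2\gamma/(2\gamma+d/N)}$. If $N\to\infty$ with the other parameters fixed, then $\rho\to0$ and $\rho^{2\gamma}\sim u^2D\log(1/\rho)$, so
\[\beta\epsilon^\gamma\Psi\sim s\sqrt{\frac{d\log N}{2\gamma N}}.\]
In the same limit, the lower bound in (iv) is of the larger order $N^{-\gamma/(2\gamma+d)}$. It applies to the averaged ensemble loss studied in \cite{yao}, whatever optimizer or input transformation is used with it.

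These comparisons are in the worst case over admissible $\mathcal{H}$. Noise cannot help for every $\mathcal{H}$, since \eqref{eq:plain} is exact when all models agree. Narrower classes, such as the norm-constrained networks with bounded loss in \cite{yao}, may allow smaller errors. Our attacks are tuned to $s$, $\beta$ and $\gamma$, and we make no claim about the cost of maximizing $\bar f$ globally. Within this scope, \eqref{eq:final} and (iii) establish the benefit of additive noise that \cite{kim} anticipated: it turns a maximization that can return nearly the least transferable perturbation into an attack that no other improves on by more than an absolute constant factor.

\begin{thebibliography}{99}
\bibitem{szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus, Intriguing properties of neural networks, ICLR, 2014.
\bibitem{goodfellow} I. Goodfellow, J. Shlens, C. Szegedy, Explaining and harnessing adversarial examples, ICLR, 2015.
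\bibitem{yao} W. Yao, Z. Zhang, H. Tang, Y. Liu, Understanding model ensemble in transferable adversarial attack, ICML, 2025. arXiv:2410.06851.
\bibitem{wu} L. Wu, Z. Zhu, C. Tai, W. E, Understanding and enhancing the transferability of adversarial examples, arXiv:1802.09707, 2018.
\bibitem{kim} H. Kim, J. Park, J. Lee, Comment on transferability and input transformation with additive noise, arXiv preprint, June 2022.
\bibitem{yun} Z. Yun, A.-O. Weingarten, E. Ronen, M. Sharif, The ultimate combo: Boosting adversarial example transferability by composing data augmentations, AISec, 2024. arXiv:2312.11309.
\bibitem{jiang} Y. Jiang, X. Chen, The scissors effect: When resize-based input diversity helps or hurts transfer attacks, arXiv:2606.22516, 2026.
\bibitem{zheng} M. Zheng, K. Wu, Y. Fan, R. Huang, B. Wu, Seeking flat minima over diverse surrogates for improved adversarial transferability: A theoretical framework and algorithmic instantiation, arXiv:2504.16474, 2025.
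\bibitem{alquier} P. Alquier, B. Guedj, Simpler PAC-Bayesian bounds for hostile data, Machine Learning 107 (2018) 887--902.
\bibitem{nemirovsky} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{bickel} P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Annals of Statistics 9 (1981) 1301--1309.
\bibitem{nesterov} Y. Nesterov, V. Spokoiny, Random gradient-free minimization of convex functions, Foundations of Computational Mathematics 17 (2017) 527--566.
\bibitem{tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{devroye} L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira, Sub-Gaussian mean estimators, Annals of Statistics 44 (2016) 2695--2725.
\end{thebibliography}
\end{document}
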